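# Fair Allocation with Less Machinery: A Short Proof of the ProbFair Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The ProbFair policy of Herlihy, Prins, Srinivasan and Dickerson pulls exactly $k$ of $N$ restless arms per timestep and keeps every pull probability in a prescribed interval. Their main result is that such a policy, with steady-state reward within a factor $1-\epsilon$ of the best, can be computed efficiently, at a stated worst-case cost of $O(kN/\epsilon^3)$. We give a short, complete proof, with cost $O(N/\epsilon)$. It uses no second derivatives, Taylor expansions or gradient methods, and a single rounding lemma serves both to optimize the policy and to sample from it. We also show that their optimality theorem for convex arms is false as stated, and we prove a corrected version.

## 1 Introduction

A restless multi-armed bandit models a planner who can help only a few members of a population at a time, while the condition of every member keeps changing [12]. A planner who maximizes total reward may never help some of them. Herlihy et al. [7] therefore fix a pull probability for each arm, bound it above and below, and optimize these probabilities under the budget.

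The resulting program is not concave. Their solution separates concave arms from convex arms by a case analysis of second derivatives. It treats the first group by a gradient method and the second by a perturbation argument and a greedy rule. It divides the budget between the groups by grid search, and then calls an external sampling theorem.

We keep the two groups and simplify the rest. Our contributions are:

**(i)** A proof of the full guarantee, covering approximation, running time, fairness and budget (Theorem 4.1). The only algorithmic result quoted without proof is linear-time selection.

**(ii)** An exact linear-time solution for the convex arms (Theorem 4.4). It replaces the greedy rule of [7], which is not always optimal (Section 5.1).

## 2 Restless Multi-Armed Bandit Model

We work in the model of [7].

**States and transitions:** Each of $N$ arms is in a bad state $0$ or a good state $1$. It moves according to a known matrix $P^1$ when pulled and $P^0$ otherwise. These matrices depend on the arm and have strictly positive entries. Of the four structural constraints in [7], we need only the two which say that a pull helps:
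$$P^0_{0,1}<P^1_{0,1},\qquad P^0_{1,1}<P^1_{1,1}. \tag{1}$$

**Budget and fairness:** We are given an integer $k\ge1$ and bounds $0\le \ell\le k/N\le u\le 1$. A vector $p$ is *feasible* if $p\in[\ell,u]^N$ and $\sum_i p_i=k$. We assume $\ell<u$, since otherwise there is only one feasible vector. At each timestep, independently of the past, the policy pulls exactly $k$ arms and includes arm $i$ with probability $p_i$.

**Objective:** An arm $i$ pulled with probability $p$ leaves states $0$ and $1$ with respective probabilities
$$a_i(p)=(1-p)P^0_{0,1}+pP^1_{0,1},\qquad b_i(p)=(1-p)P^0_{1,0}+pP^1_{1,0}.$$
Its probability of being in the good state evolves by the contraction $x\mapsto a_i+(1-a_i-b_i)x$, and so tends to
$$f_i(p)=\frac{a_i(p)}{a_i(p)+b_i(p)}.$$
As in [7], the benchmark is
$$\mathrm{OPT}=\max\Big\{\sum_i f_i(p_i): p\text{ feasible}\Big\}.$$
Each $f_i$ is increasing by (2) below, so allowing $\sum_i p_i\le k$ gives the same maximum.

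**Computation:** We count real arithmetic operations, comparisons, square roots (one per arm) and, when sampling, biased coin flips. We use the fact that the $m$-th largest of $n$ numbers can be found in $O(n)$ time [2].

## 3 Context, Motivation & Related Work

### 3.1 Background: The Original Argument

Section 4 of [7] announces the $1-\epsilon$ guarantee and supports it with a sequence of theorems and lemmas. The table shows what replaces each step.

| Step | In [7] | Here |
|---|---|---|
| Shape of $f_i$ | Two theorems, one with three cases | One identity for $f_i'$ |
| Concave arms | Cited gradient method | One piecewise-linear equation |
| At most one interior convex arm | Compactness and second-order expansion | Rounding lemma and Jensen's inequality |
| Assignment of convex arms | Floor estimates and two greedy passes | Division with remainder and one score |
| Division of the budget | Grid of budgets, no error bound given | Grid of rewards, monotonicity |
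| Sampling | Cited theorem | The same rounding lemma |

### 3.2 Motivation: Spacing the Grid by Reward

To analyze evenly spaced budgets, one must bound the reward lost between neighboring grid points. The slopes of the $f_i$ have no uniform bound, and the loss can be large (Section 5.2). If the grid points are evenly spaced in *reward*, the loss is small by construction.

### 3.3 Additional Related Work

The division into two groups, the formula for $f_i'$, and the observation that at most one convex arm needs an interior probability all come from [7]. Later work reuses the steady-state formula [10], but we know of no other proof of the guarantee.

Our tools are classical. The rounding procedure is the pivotal method of Deville and Tillé [4], or equivalently the dependent rounding of Srinivasan [11], which [7] uses only for sampling. Applying such pairwise moves to a convex objective is the idea of pipage rounding [1]. Solutions with one interior coordinate are familiar from lot sizing with equal capacities [5]. Lagrangian pricing and breakpoint search are standard in concave resource allocation [9], and the median version goes back to Brucker [3]; see also [8].

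Discretizing reward is the idea behind the knapsack scheme of Ibarra and Kim [6]. Applied arm by arm, it leads to a dynamic program whose textbook form takes time at least quadratic in $N$, which does not give the bound of [7]. We apply it once, to a whole group, and need no dynamic program.

## 4 Methodological Approach

**Theorem 4.1.** *For every $\epsilon\in(0,1)$, a feasible $p$ with $\sum_i f_i(p_i)\ge(1-\epsilon)\mathrm{OPT}$ can be computed in $O(N/\epsilon)$ time. Given any feasible $p$, one can draw in $O(N)$ time a set of exactly $k$ arms that contains each arm $i$ with probability $p_i$.*

The implied constants are absolute. Section 4.1 proves the first assertion and Section 4.2 the second.

### 4.1 Computing the Probabilities

**Overview:** We (1) separate the arms into two groups, (2) solve each group exactly for a given budget, and (3) try $\lceil1/\epsilon\rceil+1$ ways of dividing the budget.

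Since $a_i$ and $b_i$ are affine, the quotient rule gives $f_i'=D_i/(a_i+b_i)^2$, where the constant $D_i=P^1_{0,1}P^0_{1,0}-P^0_{0,1}P^1_{1,0}$ is positive by (1). Thus
$$f_i'=\frac1{h_i^2},\qquad\text{where } h_i=\frac{a_i+b_i}{\sqrt{D_i}}\text{ is positive and affine on }[0,1]. \tag{2}$$
Let $\beta_i$ be the slope of $h_i$. By (2), every $f_i$ is strictly increasing. It is concave for arms in $\mathcal X=\{i:\beta_i>0\}$ and convex for arms in $\mathcal Y=\{i:\beta_i\le0\}$. Unlike [7], we put linear arms in $\mathcal Y$. Consider two subproblems:

- **(P1)** Maximize $\sum_{i\in\mathcal X}f_i(p_i)$ over $p\in[\ell,u]^{\mathcal X}$ with sum $z$. Call the maximum $G(z)$.
- **(P2)** Maximize $\sum_{i\in\mathcal Y}f_i(p_i)$ over $p\in[\ell,u]^{\mathcal Y}$ with sum $y$. Call the maximum $H(y)$.

Here $\ell|\mathcal X|\le z\le u|\mathcal X|$ and $\ell|\mathcal Y|\le y\le u|\mathcal Y|$. An empty group has budget and value $0$. Both $G$ and $H$ are nonnegative. Both are strictly increasing, because extra budget can be spent on raising coordinates.

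**Concave arms:** A *ramp* is an affine function of positive slope, clipped to an interval. An equation "sum of $n$ ramps $=v$" can be solved in $O(n)$ time by repeatedly testing the median breakpoint (Lemma A.1).

**Lemma 4.2.** *In $O(N)$ time one can solve P1, or compute $G^{-1}(v)$ for any $v$ between the least and greatest values of $G$.*

*Proof.* For $t>0$ and $i\in\mathcal X$, let $p_i(t)$ be the point of $[\ell,u]$ at which $h_i$ is closest to $t$. It maximizes $f_i(p)-p/t^2$ on $[\ell,u]$, since the derivative $h_i(p)^{-2}-t^{-2}$ is positive to its left and negative to its right. Summing over $i$ shows that $p(t)$ solves P1 for its own budget:
$$G(Z(t))=R(t),\qquad\text{where } Z(t)=\sum_{i\in\mathcal X}p_i(t),\quad R(t)=\sum_{i\in\mathcal X}f_i(p_i(t)).$$
Each $p_i(t)$ is a ramp in $t$ with range $[\ell,u]$. Integrating (2) gives $f_i=\text{const}-1/(\beta_ih_i)$, so each $f_i(p_i(t))$ is a ramp in $-1/t$ with range $[f_i(\ell),f_i(u)]$. In both cases the breakpoints occur at the positive values $t=h_i(\ell)$ and $t=h_i(u)$.

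To solve P1, solve $Z(t)=z$ and return $p(t)$. To compute $G^{-1}(v)$, solve $R(t)=v$ and return $Z(t)$. ∎

**Convex arms:** The next lemma is used here and again in Section 4.2.

**Lemma 4.3 (Rounding [4, 11]).** *Given $p\in[c,d]^n$, one can draw in $O(n)$ time a random $q\in[c,d]^n$ with $\mathbb E[q]=p$ that always has the same sum as $p$ and at most one coordinate in $(c,d)$.*

*Proof.* Start at $p$. While two coordinates $i,j$ lie in $(c,d)$, the line through the current point in direction $e_i-e_j$ meets the box in a segment. Move to one of its two endpoints, with the probabilities that preserve the mean. The sum is unchanged, and at least one of the two coordinates reaches $c$ or $d$ and never moves again. So there are at most $n$ steps, each taking constant time. ∎

If $y=u|\mathcal Y|$, then P2 has just one solution. Otherwise divide with remainder:
$$y-\ell|\mathcal Y|=m(u-\ell)+r,\qquad m\in\{0,\dots,|\mathcal Y|-1\},\quad 0\le r<u-\ell. \tag{3}$$
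For $i\in\mathcal Y$ put $\Delta_i=f_i(u)-f_i(\ell)$, and let $\tau$ be the $(m+1)$-st largest of these numbers.

**Theorem 4.4.** *Choose $j\in\mathcal Y$ to maximize*
$$f_j(\ell+r)-f_j(\ell)-\max(\Delta_j,\tau). \tag{4}$$
*Assign $\ell+r$ to arm $j$, assign $u$ to the $m$ other arms with the largest $\Delta_i$, and assign $\ell$ to the rest. This solves P2 in $O(|\mathcal Y|)$ time.*

*Proof.* Apply Lemma 4.3 on $[\ell,u]$ to any $p$ satisfying the constraints of P2. By Jensen's inequality, $\mathbb E\sum_i f_i(q_i)\ge\sum_i f_i(p_i)$, so some outcome $q$ is at least as good as $p$. The quotient and remainder in (3) are unique. Hence $q$ has one arm $j$ at $\ell+r$, a set $U$ of $m$ other arms at $u$, and the rest at $\ell$. Its value is
$$\sum_{i\in\mathcal Y}f_i(\ell)+\big(f_j(\ell+r)-f_j(\ell)\big)+\sum_{i\in U}\Delta_i.$$
For fixed $j$, the best $U$ is obtained from the $m+1$ arms with the largest $\Delta_i$ by deleting $j$ if it is among them, and deleting the lowest otherwise. Either way, the deleted term is $\max(\Delta_j,\tau)$. The best value for $j$ is therefore (4) plus a constant independent of $j$. Selection finds $\tau$ and $U$ in linear time. ∎

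**Dividing the budget:** The shares that $\mathcal X$ can receive in a feasible vector form the interval $[z_-,z_+]$, where
$$z_-=\max(\ell|\mathcal X|,\ k-u|\mathcal Y|),\qquad z_+=\min(u|\mathcal X|,\ k-\ell|\mathcal Y|).$$

> **Algorithm 1**
>
> 1. Set $M=\lceil1/\epsilon\rceil$ and $\delta=(G(z_+)-G(z_-))/M$.
> 2. For $j=0,\dots,M$, set $z_j=G^{-1}(G(z_-)+j\delta)$. Join the solution of P1 at $z_j$ to the solution of P2 at $k-z_j$.
> 3. Return the best of these $M+1$ vectors.

*Proof of Theorem 4.1, first assertion.* By Lemma 4.2 and Theorem 4.4, the algorithm takes $O(N/\epsilon)$ time. Since $z_-=z_0\le\dots\le z_M=z_+$, every candidate is feasible. The last candidate shows that $G(z_+)\le\mathrm{OPT}$, so $\delta\le\epsilon\,\mathrm{OPT}$.

Let $z^*$ be the share of $\mathcal X$ in an optimal vector, and let $z_j$ be the last grid point with $z_j\le z^*$. Moving from $z^*$ to $z_j$ costs the concave arms at most $\delta$ and can only help the convex arms. Thus
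$$G(z_j)+H(k-z_j)\ \ge\ G(z^*)-\delta+H(k-z^*)\ \ge\ (1-\epsilon)\,\mathrm{OPT}.\qquad∎$$

### 4.2 Sampling Approach

*Proof of Theorem 4.1, second assertion.* Apply Lemma 4.3 to $p$, this time on $[0,1]$. The outcome $q$ has at most one fractional coordinate. Its sum is the integer $k$, so it has none. Pull the $k$ arms with $q_i=1$. Arm $i$ is pulled with probability $\mathbb E[q_i]=p_i$. ∎

A fresh draw at each timestep gives the policy of Section 2.

## 5 Evaluation on Two Instances

The proof is complete. The following two instances explain why it cannot use the algorithms of [7] unchanged. Both have $N=2$ and $k=1$. Both satisfy all four structural constraints of [7], namely (1) together with $P^0_{0,1}<P^0_{1,1}$ and $P^1_{0,1}<P^1_{1,1}$.

### 5.1 The Greedy Rule for Convex Arms

SolveP2 [7, Algorithm 2] first assigns $u$ to the arms with the largest $\Delta_i$, and then chooses the interior arm among those left. A theorem in [7, Section 4.1] asserts that this is optimal. Take $\ell=0.1$, $u=0.6$ and the following strictly convex arms.

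| Arm | $(P^0_{0,1},P^1_{0,1},P^0_{1,1},P^1_{1,1})$ | $f_i(p)$ | $f_i(0.1)$ | $f_i(0.4)$ | $f_i(0.6)$ |
|---|---|---|---|---|---|
| 1 | $(0.1,\,0.2,\,0.7,\,0.9)$ | $\frac{1+p}{4-p}$ | $11/39$ | $7/18$ | $8/17$ |
| 2 | $(0.1,\,0.2,\,0.2,\,0.9)$ | $\frac{1+p}{9-6p}$ | $11/84$ | $7/33$ | $8/27$ |

Here $\Delta_1=125/663>125/756=\Delta_2$, so SolveP2 returns $(0.6,0.4)$, with value $383/561<0.683$. The vector $(0.4,0.6)$ has value $37/54>0.685$.

The best interior arm may thus be one that the greedy rule has already raised to $u$. The term $\max(\Delta_j,\tau)$ in (4) accounts for this possibility.

### 5.2 The Evenly Spaced Budget Grid

The grid in [7, Algorithm 1] consists of multiples of $\epsilon$. Fix $\epsilon$, let $\eta>0$ be small, and take $\ell=\eta^4$, $u=1$ and
$$a_1=\tfrac14(\eta^4+p),\quad b_1=\tfrac14\eta^3(2-p),\quad a_2=\tfrac14\eta(1+p),\quad b_2=\tfrac14(\eta^2+1-p).$$
The structural constraints hold because each $a_i$ increases, each $b_i$ decreases, and $a_i+b_i<1$. Arm 1 is concave and arm 2 is strictly convex. If arm 1 receives $z$, the total reward is
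$$\frac{\eta^4+z}{\eta^4+z+\eta^3(2-z)}+\frac{\eta(2-z)}{\eta(2-z)+\eta^2+z}.$$
At $z=\eta^2$, this tends to $2$ as $\eta\to0$. Every feasible grid point has $z\ge\epsilon$, and hence reward at most $1+2\eta/\epsilon$. So no fixed mesh guarantees a ratio above $1/2$ on all instances.

## 6 Conclusion and Future Work

The ProbFair guarantee follows from one derivative identity, one rounding lemma and a grid spaced by reward, and it holds with running time $O(N/\epsilon)$. As in [7], optimality refers to steady-state reward among stationary, state-agnostic policies. The optimization uses the two-state assumption only through the form of $f_i$ in (2). It would be useful to find a substitute for that identity for arms with more states.

## Appendix A: Breakpoint Search

For completeness, we prove the standard fact [3, 8] used in Lemma 4.2.

**Lemma A.1.** *Let $\Phi$ be a sum of $n\ge1$ ramps, and let $\min\Phi\le v\le\max\Phi$. In $O(n)$ time one can find a solution of $\Phi(x)=v$ between the smallest and largest breakpoints.*

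*Proof.* Maintain an interval $[x_-,x_+]$ with $\Phi(x_-)\le v\le\Phi(x_+)$, starting from the extreme breakpoints. Ramps with no breakpoint strictly inside the interval are affine on it, and we store only their sum.

If $b>0$ breakpoints lie strictly inside, counted with multiplicity, then at most $b$ ramps remain. In $O(b)$ time we can find the median of these breakpoints, evaluate $\Phi$ there, move the appropriate endpoint to it, and update the stored sum. At most $b/2$ breakpoints remain inside, so the total time is $O(n)$. When none remain, $\Phi$ is affine on the interval and we solve directly. ∎
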